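# ALMOST EVERYWHERE CONVERGENCE IN SYSTEM IDENTIFICATION BY JOINTLY BOUNDED ORTHOGONAL SERIES

Claude

*Autonomous unpublished manuscript*

A memoryless system with a known input density, bounded away from zero, is identified from $n$ observations by about $n/\log^\beta n$ terms of a jointly bounded orthonormal system. A finite second moment of the output guarantees that the random error tends to zero almost surely and almost everywhere, for every such orthonormal system, if and only if $\beta\ge3$. For each $0<\beta<3$ the moment condition needed instead is found, up to a power of the iterated logarithm. The counterexamples use reordered trigonometric functions.

## 1. Introduction

Greblicki [2] proved that an orthogonal series model converges in the mean integrated square sense under very weak conditions. The input density is known and bounded away from zero, the output has a finite variance, the complete orthonormal system is jointly bounded, and the number of terms satisfies $N(n)\to\infty$, $N(n)/n\to0$. Pointwise convergence was later examined for the classical systems in their usual order, see Greblicki and Pawlak [3], [4], by means of the special form of their kernels.

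This paper shows how far almost sure, almost everywhere convergence holds in the generality of [2]. Theorem 1 gives a moment condition for each growth rate $N(n)=O(n/\log^\beta n)$. Theorem 2 shows that for $0<\beta<3$ no exponent in this condition can be lowered.

The examples need trigonometric sums which are nearly extremal in the Rademacher–Menshov inequality. The closest results are due to Karagulyan [6], who used an example of Demeter [1]; for Walsh functions see Lewko [8]. For sums of $H$ terms, [6] gives the factor $\log H$ in the $L_2$ norm and $\sqrt{\log H}$ in the weak $L_2$ norm, with unequal coefficients. We need nearly $\log H$ in the weak norm with equal coefficients. Such sums are constructed in Section 4.

## 2. Statement of the problem

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of the input-output pair $(X,Y)$. The input has a known density $f$ with respect to a measure $\mu$, written $dx$ in integrals. The optimal model is $\Phi_0(x)=E\{Y\mid X=x\}$. For a complete real orthonormal system $\{\varphi_i\}$ in $L_2(\mu)$, the model of [2] is

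$$\hat\Phi_n(x)=\frac1n\sum_{j=1}^n\frac{Y_j}{f(X_j)}K_{N(n)}(x,X_j),\qquad K_M(x,y)=\sum_{i=0}^M\varphi_i(x)\varphi_i(y).$$

As in [2], we assume that

$$EY^2<\infty,\qquad f(x)\ge\alpha>0,\qquad \sup_{i,x}|\varphi_i(x)|<\infty. \tag{1}$$

The mean $E\hat\Phi_n$ is a partial sum of the expansion of $\Phi_0$, and its convergence is not a statistical question. Our problem is to decide when

$$\hat\Phi_n(x)-E\hat\Phi_n(x)\to0\quad\text{for almost all }x,\text{ with probability one.} \tag{2}$$

Logarithms are to the base 2. Put $L(t)=\log(16+t)$ and

$$\psi_\beta(t)=\begin{cases}t^2,&\beta\ge3,\\ t^2L^{3-\beta}(t),&1<\beta<3,\\ t^2L^3(t),&\beta=1,\\ t^{2/\beta},&0<\beta<1.\end{cases}$$

The exponent of the logarithm jumps from 2 to 3 at $\beta=1$. The letters $c,C$ denote positive constants which may change from line to line. In Section 4 they are absolute.

## 3. Convergence of the identification procedure

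**Theorem 1.** If (1) holds, $\beta>0$, $N(n)=O(n/\log^\beta n)$ and $E\psi_\beta(|Y|)<\infty$, then (2) holds.

*Proof.* Consider $2^{k-1}<n\le2^k$ with $k$ large. Choose an integer $S=S_k\le k$ such that $N(n)<2^S\le C2^kk^{-\beta}$ for all these $n$. For $0\le s\le S$, let $\mathcal D_s$ be the partition of $\{0,\dots,2^S-1\}$ into $2^s$ intervals of length $\ell=2^{S-s}$. The set $\{0,\dots,N(n)\}$ is a disjoint union of such intervals, at most one for each $s$. For $I\in\mathcal D_s$ the symmetric kernel $\Delta_I(x,y)=\sum_{i\in I}\varphi_i(x)\varphi_i(y)$ satisfies

$$|\Delta_I(x,y)|\le C\ell,\qquad\int\Delta_I^2(x,y)\,dx\le C\ell. \tag{3}$$

We may replace $Y$ by $Y1\{|Y|\le2^k\}$. Indeed, $\sum_k2^kP(|Y|>2^k)<\infty$, so almost surely the first $2^k$ observations are unchanged for large $k$. The mean of the model changes by at most $C2^{S-k}EY^2$, which tends to zero.

For each $s$ write the truncated output as $Y'+Y''$, where

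$$Y'=Y1\{|Y|\le\min(b_{ks},2^k)\},\qquad Y''=Y1\{b_{ks}<|Y|\le2^k\},\qquad b_{ks}=2^{s/4}k^{\beta/2}.$$

Put $\xi_j=Y_j'\Delta_I(x,X_j)/f(X_j)$ and

$$T'_{ks}(x)=2^{-k}\max_{I\in\mathcal D_s}\max_{n\le2^k}\Big|\sum_{j\le n}(\xi_j-E\xi_j)\Big|.$$

Define $T''_{ks}$ in the same way from $Y''$. The random error of the truncated model is at most $2\sum_s(T'_{ks}+T''_{ks})$. Fix $q>\max(4,2/\beta)$. With norms taken with respect to $\mu\times P$, it suffices to prove

$$\sum_k\Big\|\sum_sT'_{ks}\Big\|_q^q<\infty,\qquad\sum_k\Big\|\sum_sT''_{ks}\Big\|_2^2<\infty. \tag{4}$$

The inequalities of Doob and Rosenthal [9] give

$$E\max_{n\le2^k}\Big|\sum_{j\le n}(\xi_j-E\xi_j)\Big|^q\le C(2^kE\xi_1^2)^{q/2}+C2^kE|\xi_1|^q.$$

By (1) and (3), $E\{\Delta_I^2(x,X)/f^2(X)\}\le C\ell$. Hölder's inequality therefore yields

$$(E\xi_1^2)^{q/2}\le C\ell^{q/2-1}E\{|Y'|^q\Delta_I^2(x,X)\}.$$

The integral of the right side over $x$ is at most $C\ell^{q/2}E|Y'|^q$. Also $\int E|\xi_1|^qdx\le C\ell^{q-1}E|Y'|^q$. Summing over $I$ and using $\ell\le2^k$, we obtain

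$$\|T'_{ks}\|_q^q\le C2^s(\ell2^{-k})^{q/2}E|Y'|^q\le C2^{s-sq/4}E(|Y'|/b_{ks})^q.$$

Since $q\beta>2$,

$$\sum_k(|Y'|/b_{ks})^q\le\sum_k\min\{1,|Y|^qk^{-q\beta/2}\}\le C(1+|Y|^{2/\beta}),$$

and the last expression has a finite mean. As $\sum_s2^{s/q-s/4}<\infty$, Minkowski's inequality proves the first part of (4).

Doob's inequality and (3) also give $\|T''_{ks}\|_2^2\le Ck^{-\beta}E(Y'')^2$. Take any weights $w_{ks}>0$ and put $W_k=\sum_{s=0}^k1/w_{ks}$. By the Cauchy–Schwarz inequality, the second sum in (4) is at most $CE\{Y^2G(|Y|)\}$, where

$$G(t)=\sum_{k,s:\ b_{ks}<t\le2^k}k^{-\beta}W_kw_{ks}.$$

In this sum $s<4\log t$ and $\log t\le k<(t2^{-s/4})^{2/\beta}$.

If $\beta>1$, take $w_{ks}=(s+1)^\gamma$ with $\max(0,2-\beta)<\gamma<1$. Then $W_k\le Ck^{1-\gamma}$ and

$$G(t)\le CL^{1+\gamma}(t)\sum_{k\ge\log t}k^{1-\gamma-\beta}\le CL^{3-\beta}(t).$$

If $\beta=1$, take $w_{ks}=(s+\log k)^{3/2}$. Then $W_k\le C(\log k)^{-1/2}$ and

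$$G(t)\le CL^{5/2}(t)\sum_{2\le k<t^2}k^{-1}(\log k)^{-1/2}\le CL^3(t).$$

If $\beta<1$, take $w_{ks}=(s+1)^2$. Then

$$G(t)\le C\sum_s(s+1)^2(t2^{-s/4})^{2/\beta-2}\le Ct^{2/\beta-2}.$$

In each case $t^2G(t)\le C\psi_\beta(t)$, and (4) follows. ∎

## 4. Trigonometric sums

Write $e(x)=e^{2\pi ix}$ and $\mathbb T=\mathbb R/\mathbb Z$. Lebesgue measure on $\mathbb T^d$ is denoted by mes.

**Lemma 1.** For every large integer $h$ there are a dimension $d$, distinct vectors $\lambda_1,\dots,\lambda_{H_0}\in\mathbb N^d$ with $\log H_0\le Ch\log^2h$, and a number $\Lambda\in[\sqrt{H_0},H_0]$ such that

$$\operatorname{mes}\Big\{x\in\mathbb T^d:\max_M\Big|\sum_{j\le M}e(\lambda_j\cdot x)\Big|\ge\Lambda\Big\}\ge\frac{ch^2H_0}{\Lambda^2}. \tag{5}$$

*Proof.* We begin with two general observations. Let $F$ be a bounded bilinear form on two $L_2$ spaces, and let the points of both spaces carry labels from an ordered set of $J$ elements. Denote by $a^{(l)}$ the restriction of $a$ to the points labelled $l$, and put $F^\triangle(a,b)=\sum_{l\le m}F(a^{(l)},b^{(m)})$. Then

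$$|F^\triangle(a,b)|\le(2+\log J)\,\|F\|\,\|a\|\,\|b\|. \tag{6}$$

This is the Rademacher–Menshov argument, see [7]. Repeated bisection divides $\{l\le m\}$ into at most $2+\log J$ families of rectangles. Within each family the first sides are disjoint, and so are the second sides. By the Cauchy–Schwarz inequality, each family contributes at most $\|F\|\|a\|\|b\|$.

Call a function *flat* if its modulus is constant on its support. Call a linear map a *splitting* if it sends the standard basis vectors $\mathbf e_u$ to flat unit vectors with disjoint supports. Splittings are isometries, and their tensor products are splittings. Points in the support of the image of $\mathbf e_u$ inherit the label of $u$. If $A,B$ are splittings and $F(a,b)=G(Aa,Bb)$ identically, then

$$F^\triangle(a,b)=G^\triangle(Aa,Bb). \tag{7}$$

*Step 1. A finite analogue of Demeter's example.* Let $r=2h$, $R=\mathbb F_3[t]/(t^r)$ and $\zeta=e(1/3)$. For $u=\sum u_\nu t^\nu\in R$ put $\chi(u)=\zeta^{u_{r-1}}$. The Fourier form

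$$F_R(a,b)=3^{-r/2}\sum_{u,z\in R}a(u)b(z)\chi(uz)$$

is symmetric and has norm one. Let $F=F_R\otimes F_R$ and $U_i=t^i+t^{i+1}R$. Define $a,b$ on $R^2$ by

$$a(u,-ul)=3^{i-r}\quad(u\in U_i,\ \deg l<r-i,\ 0\le i<h),$$

$$b(ym,y)=3^{k-r}\quad(y\in U_k,\ \deg m<r-k,\ 0\le k<h),$$

and by zero elsewhere. These representations of the points are unique. Give the points the labels $l$ and $m$, respectively. Labels are ordered lexicographically, starting from the constant coefficient, with $0<1<2$. There are $3^{2(r-i)-1}$ points with a given $i$, so $\|a\|^2=\|b\|^2=h/3$.

Fix $i,k$ and put $p=r-1-i-k$. Their contribution to $F^\triangle(a,b)$ is $3^{p-1}$ times the average of $\chi(uy(m-l))1\{l\le m\}$ over $u,y,l,m$. The product $uy$ is uniformly distributed on $U_{i+k}$. Hence the average of the character over $u,y$ is

$$\zeta^{m_p-l_p}\,1\{l_\nu=m_\nu\text{ for all }\nu<p\}.$$

Under the restriction $l\le m$, only the pairs $(l_p,m_p)=(0,1),(1,2),(0,2)$ affect the imaginary part. The imaginary part of the contribution is therefore

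$$3^{p-1}\cdot3^{-p}\cdot\frac19\Big(\frac{\sqrt3}2+\frac{\sqrt3}2-\frac{\sqrt3}2\Big)=\frac{\sqrt3}{54}.$$

Thus $|F^\triangle(a,b)|\ge\sqrt3\,h^2/54$.

*Step 2. Making both vectors flat.* Let $s$ be the least integer with $3^s\ge h^2$. For $0\le j<h$, say that $u$ passes test $j$ if $u_\nu=0$ for all $j-s<\nu\le j$. Coefficients with negative indices are taken to be zero. Let $\rho(u)$ be the number of tests passed.

An element of $U_i$ passes all the tests $j<i$, while each test $j\ge i$ is passed by at most a fraction $3^{-s}$ of $U_i$. Hence $\rho(u)=i$ outside a fraction $1/h$ of $U_i$. Set $a=0$ where $\rho(u)\ne i$, and $b=0$ where $\rho(y)\ne k$. Each vector changes by at most 1 in norm. By (6), $F^\triangle(a,b)$ changes by $O(h^{3/2})$, so its modulus is still at least $ch^2$.

We now express $\rho$ as a rank, using the familiar representation of polynomials by determinants, cf. [10]. To test $j$ assign the matrix of order $2s$ over $\mathbb F_3$ with diagonal entries $1-u_\nu$, $1+u_\nu$ $(j-s<\nu\le j)$, ones on the superdiagonal and zeros elsewhere. Its rank is $2s$ if the test is passed and $2s-1$ otherwise. The direct sum $Q(u)$ of these matrices has order $g=2sh$, is affine in $u$, and satisfies

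$$\operatorname{rank}Q(u)=g-h+\rho(u).$$

For $w=(w',w'')\in V=\mathbb F_3^g\times\mathbb F_3^g$, expand

$$\zeta^{w'\cdot Q(u)w''}=\sum_{\eta\in V}c_u(\eta)\zeta^{\eta\cdot w}.$$

By Parseval's formula, $c_u$ is a unit vector. In the formula for $c_u(\eta',\eta'')$, averaging over $w'$ leaves a character sum over the affine space $\{w'':Q(u)w''=\eta'\}$. Thus every nonzero $c_u(\eta)$ has modulus $3^{-\operatorname{rank}Q(u)}$.

Since $Q$ is affine, there are $\theta(w)\in\mathbb F_3$ and $\tau(w)\in R$ such that $\zeta^{w'\cdot Q(u)w''}=\zeta^{\theta(w)}\chi(u\tau(w))$ for all $u$. Define two splittings by

$$A\mathbf e_u=\sum_\eta c_u(\eta)\mathbf e_{(u,\eta)},\qquad B\mathbf e_z=|V|^{-1/2}\sum_w\zeta^{-\theta(w)}\mathbf e_{(z-\tau(w),w)}.$$

Let $G$ be the symmetric form on $R\times V$ with kernel $(3^r|V|)^{-1/2}\chi(uz)\zeta^{\eta\cdot w}$. Summing first over $\eta$, we find

$$G(A\mathbf e_u,B\mathbf e_z)=3^{-r/2}|V|^{-1}\sum_w\chi(u\tau(w))\,\chi(u(z-\tau(w)))=F_R(\mathbf e_u,\mathbf e_z).$$

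By symmetry, the same holds with $A$ and $B$ interchanged. Put

$$a'=(A\otimes B)a,\qquad b'=(B\otimes A)b.$$

The nonzero entries of $a'$ have modulus $3^{i-r}3^{-(g-h+i)}|V|^{-1/2}$, which does not depend on $i$. So $a'$ is flat, and likewise $b'$. By (7), $|(G\otimes G)^\triangle(a',b')|\ge ch^2$.

Up to a permutation of coordinates in one argument, $G\otimes G=F_3^{\otimes d}$. Here $F_3$ has the kernel $3^{-1/2}\zeta^{uz}$, $u,z\in\{0,1,2\}$, and $d=2r+4g=O(h\log h)$.

*Step 3. Passing to the torus.* Put $\delta=d^{-2}$ and $\gamma(x)=\delta^{-1/2}e(-\delta^{-6}x^2/2)1_{[0,\delta]}(x)$. For integers $\nu\in[\delta^{-4},\delta^{-5}-\delta^{-4}]$, Fresnel's integral gives

$$\Big|\int\gamma(x)e(\nu x)\,dx\Big|=\delta^{5/2}\Big|\int_{-\delta^3\nu}^{\delta^{-2}-\delta^3\nu}e(-v^2/2)\,dv\Big|=\delta^{5/2}(1+O(\delta)).$$

There are $\delta^{-5}(1+O(\delta))$ such integers. Choosing suitable phases, we get a flat unit vector $(\sigma_\nu)$ on them with $\int\gamma(x)\sum\sigma_\nu e(\nu x)\,dx=1+O(\delta)$. Define splittings into $\ell_2(\mathbb Z)$ and $L_2[0,1)$ by

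$$A_0\mathbf e_u=\sum_\nu\sigma_\nu\mathbf e_{3\nu+u},\qquad(B_0\mathbf e_z)(x)=\sqrt3\,\gamma(3x-z).$$

The form $\mathcal F(a,b)=\int_0^1b(x)\sum_\nu a(\nu)e(\nu x)\,dx$ has norm one, and

$$\mathcal F(A_0\mathbf e_u,B_0\mathbf e_z)=\frac{\zeta^{uz}}{\sqrt3}\int_0^\delta\gamma(x)e(ux/3)\sum_\nu\sigma_\nu e(\nu x)\,dx=\frac{\zeta^{uz}}{\sqrt3}+O(\delta).$$

The form on the left has norm at most one. Its $d$th tensor power therefore differs from $F_3^{\otimes d}$ by $O(d\delta)=O(1/d)$ in norm. By (6) and (7), the vectors $a''=A_0^{\otimes d}a'$ and $b''=B_0^{\otimes d}b'$ satisfy

$$|(\mathcal F^{\otimes d})^\triangle(a'',b'')|\ge ch^2.$$

They are flat and have norms at most $\sqrt h$. Let $\Gamma\subset\mathbb N^d$ and $\Omega\subset\mathbb T^d$ be their supports. Then $\log|\Gamma|\le d\log(3\delta^{-5})\le Ch\log^2h$. Enumerating $\Gamma$ by increasing labels, we get numbers $\epsilon_j$ of modulus one such that

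$$\int_\Omega\max_M\Big|\sum_{j\le M}\epsilon_je(\lambda_j\cdot x)\Big|\,dx\ge ch\sqrt{|\Gamma|\operatorname{mes}\Omega}.$$

The left side is a seminorm in $(\epsilon_j)$. Split the real and imaginary parts of this vector into positive and negative parts and use convexity. The inequality then holds, with $c/4$ in place of $c$, for some $\epsilon_j\in\{0,1\}$. Keep the $H_0\le|\Gamma|$ frequencies with $\epsilon_j=1$.

For any function $P\ge0$,

$$\int_\Omega P\le2\sqrt{\operatorname{mes}\Omega}\ \sup_{\Lambda>0}\Lambda\sqrt{\operatorname{mes}\{P\ge\Lambda\}}.$$

Hence (5) holds for some $\Lambda$. The measure in (5) lies in $(0,1]$, which forces $\sqrt{H_0}\le\Lambda\le H_0$ for large $h$. ∎

For a finite list of distinct positive integers $\lambda_j$, put $D_M(x)=\sum_{j\le M}\cos2\pi\lambda_jx$. The next lemma allows us to prescribe the level which these sums exceed.

**Lemma 2.** Let $H^{2/3}\le\Theta\le H/C$ and $\ell=\log(H/\Theta)$. There is a list of at most $H$ distinct integers, all greater than any number given in advance, such that

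$$\operatorname{mes}\{x\in\mathbb T:\max_M|D_M(x)|>\Theta\}\ge\frac{cH}{\Theta^2}\,\frac{\ell^2}{\log^4\ell}.$$

*Proof.* Apply Lemma 1 with $h=\lfloor c\ell/\log^2\ell\rfloor$, where $c$ is so small that $H_0\le(H/\Theta)^{1/2}$. Put

$$p_0=\frac{64\Theta^2H_0}{\Lambda^2H},\qquad p=\lceil p_0\rceil,\qquad q=\Big\lfloor\frac H{H_0p}\Big\rfloor.$$

Since $\Lambda\le H_0\le H^{1/6}$, we have $p_0\ge1$. Since $\Lambda^2\ge H_0$, we have $H_0p/H\le128(\Theta/H)^{3/2}\le1$. Consequently $q\ge H/(2H_0p)$ and $\Lambda p\sqrt q/4>\Theta$.

Multiply each term $e(\lambda_j\cdot x)$ by

$$\Big(\sum_{\nu=1}^pe(\nu v_0)\Big)\Big(\sum_{i=1}^qe(v_i)\Big),$$

where $v_0,\dots,v_q$ are new variables. Expand the products, keeping together the terms with the same $j$. This gives $H_0pq\le H$ distinct nonzero frequencies with nonnegative coordinates.

The first factor has modulus at least $p/2$ on a set of measure $1/p$. For any complex $z$, the Paley–Zygmund inequality shows that $|\operatorname{Re}(z\sum_{i=1}^qe(v_i))|\ge|z|\sqrt q/2$ on a set of measure at least $1/12$. Thus some partial sum has a real part exceeding $\Theta$ in modulus, on an open set of measure at least

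$$\frac{ch^2H_0}{12p\Lambda^2}\ge\frac{c'h^2H}{\Theta^2}.$$

Finally, substitute $Bx,B^2x,B^3x,\dots$ for the variables, where $x\in\mathbb T$ and $B$ is an integer. For large $B$ the frequencies become distinct integers not less than $B$. By Weyl's criterion, the distribution of the substituted vector tends to the uniform one as $B\to\infty$. The open set therefore keeps at least half of its measure for all large $B$. ∎

**Lemma 3.** For every positive integer $H$ and real $\vartheta$ there is a list of at most $H$ distinct integers, all greater than any number given in advance, whose full cosine sum is at least $H/32$ on a subset of $[\vartheta-1/H,\vartheta+1/H]$ of measure at least $c/H$.

*Proof.* There is an $\omega$ such that, for at least $H/16$ integers $\nu\in[1,H]$, the number $\nu\vartheta$ is within $1/32$ of $\omega$ modulo 1. Take the corresponding frequencies $B+\nu$. If $|x-\vartheta|\le1/(32H)$ and $Bx+\omega$ is within $1/16$ of an integer, then all the cosines exceed $1/2$. The measure of the set of these $x$ tends to $1/(128H)$ as $B\to\infty$. ∎

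## 5. Examples

We take $[0,1]$ with Lebesgue measure and the functions $1$, $\sqrt2\cos2\pi\nu x$, $\sqrt2\sin2\pi\nu x$, $\nu\ge1$.

**Theorem 2.** Let $0<\beta<3$ and $N(n)=\lfloor n/\log^\beta n\rfloor$ for $n\ge2$. There are an ordering of the trigonometric system and a pair $(X,Y)$ with $f\equiv1$, $\Phi_0\equiv0$ and

$$E\,\frac{\psi_\beta(|Y|)}{(\log L(|Y|))^5}<\infty \tag{8}$$

such that, for every $x\in[0,1]$,

$$\limsup_{n\to\infty}|\hat\Phi_n(x)|=\infty\quad\text{with probability one.} \tag{9}$$

In particular, (1) holds and (2) fails. For $\beta\ge1$ the output is a symmetric noise independent of the input.

*Proof.* Put $Y=\varepsilon(Z+U)$. Here $X$ and $U$ are uniform on $[0,1]$, $\varepsilon$ is a random sign, $Z\ge0$, and $\varepsilon$, $U$, $(X,Z)$ are independent. The variable $U$ only serves to give $(X,Y)$ a density, as is assumed in [2]. It suffices to verify (8) for $Z$.

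Fix $x$ and put $V_n=\sum_{j\le n}Y_j^2K^2_{N(n)}(x,X_j)$. We shall arrange, by a construction not depending on $x$, that

$$\limsup V_n/n^2=\infty\quad\text{with probability one.} \tag{10}$$

This implies (9). Indeed, condition on all the pairs $(X_j,|Y_j|)$ and choose a subsequence along which $V_n/n^2\to\infty$. By the Paley–Zygmund inequality, $|\hat\Phi_n(x)|\ge\sqrt{V_n}/(2n)$ with conditional probability at least $3/16$. So the event in (9) has probability at least $3/16$. It is a tail event, since the contribution of any one observation is $O(N(n)/n)$. Its probability is therefore one.

We now describe the ordering. Call the indices $N(2^k)<i\le N(2^{k+1})$ the $k$th block. It has room for $H_k\asymp2^kk^{-\beta}$ pairs of functions. For certain large $k$, called active, we take a list of at most $H_k$ unused frequencies from Lemma 2 or Lemma 3. Their cosine-sine pairs are placed, in order, at the beginning of the block. Every other place is filled with the first function not yet used. Infinitely many blocks will be inactive, so every function is used.

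Let $D_{kM}$ be the cosine sums of an active block. For large $n$ the increments of $N(n)$ are 0 or 1. Hence for each $M$ there is an $n\in[2^k,2^{k+1}]$ with

$$K_{N(n)}(x,y)-K_{N(2^k)}(x,y)=2D_{kM}(x-y).$$

By the triangle inequality in $\ell_2$,

$$\max_{2^k\le n\le2^{k+1}}V_n\ge\max_M\sum_{j\le2^k}Z_j^2D_{kM}^2(x-X_j). \tag{11}$$

Active blocks are chosen in separated stages $m=1,2,\dots$. Stage $m$ begins at $k=\kappa_m$, and the integers $\kappa_m$ increase sufficiently fast.

*The case $1\le\beta<3$.* For $\beta>1$, stage $m$ consists of $\kappa_m\le k<2\kappa_m$, and $t_m=2^{\kappa_m/4}$. For $\beta=1$, it consists of $\kappa_m\le k<\kappa_m^2$, and $t_m=\kappa_m^4$. In both cases

$$t_m^2L^2(t_m)\sum_{k\text{ in stage }m}k^{-\beta}\ge c\,\psi_\beta(t_m). \tag{12}$$

Put $\Theta_k=m2^k/t_m$. For large $\kappa_m$ we have $\Theta_k\ge H_k^{2/3}$ and $t_m^{1/4}\le H_k/\Theta_k\le t_m$. In block $k$ use Lemma 2 with $H_k$ and $\Theta_k$.

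Let $Z$ be independent of $X$, equal to $t_m$ with probability

$$\pi_m=2^{-m}(\log L(t_m))^5/\psi_\beta(t_m)\le2^{-m},$$

and zero otherwise. Then (8) holds.

For $k$ in stage $m$ and $2^{k-1}<j\le2^k$, consider the event

$$Z_j=t_m,\qquad\max_M|D_{kM}(x-X_j)|>\Theta_k.$$

These events are independent, since each concerns a different observation. By Lemma 2 and (12), the sum of their probabilities over stage $m$ is at least

$$c\,\pi_m\frac{L^2(t_m)}{(\log L(t_m))^4}\sum_k\frac{2^kH_k}{\Theta_k^2}\ge c\,2^{-m}m^{-2}\log L(t_m).$$

This exceeds 1 if $\kappa_m$ is large. By the Borel–Cantelli lemma, infinitely many of the events occur almost surely. An event of stage $m$ makes the right side of (11) at least $m^24^k$, and (10) follows.

*The case $0<\beta<1$.* Stage $m$ consists of $\kappa_m\le k<2\kappa_m$. In block $k$ use Lemma 3 with $H_k$ and $\vartheta_k=k/\kappa_m$. Let $Z=t_m=m\kappa_m^{\beta/2}$ when $X\in J_m=(1/\kappa_m,4/\kappa_m)$, and $Z=0$ outside these disjoint intervals. The expectation in (8), written for $Z$, equals

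$$3\sum_m m^{2/\beta}(\log L(t_m))^{-5},$$

which is finite for rapidly increasing $\kappa_m$.

In each stage there is a $k$ with $x-\vartheta_k\in[2/\kappa_m,3/\kappa_m]$ modulo 1. By Lemma 3, the full cosine sum of this block at $x-y$ is at least $H_k/32$ for $y$ in a subset of $J_m$ of measure at least $c/H_k$. The number of points $X_j$, $j\le2^k$, in this subset is binomial with mean at least $c2^k/H_k\to\infty$. With probability tending to one it exceeds half of its mean. The right side of (11) is then at least $ct_m^22^kH_k\ge cm^24^k$. Almost surely this happens for infinitely many $m$, which proves (10). ∎

**Corollary.** Let $\beta>0$ and $N(n)=\lfloor n/\log^\beta n\rfloor$. The following assertion is true if and only if $\beta\ge3$: whenever (1) holds and the expansion of $\Phi_0$ converges almost everywhere, $\hat\Phi_n\to\Phi_0$ almost everywhere with probability one.

## 6. Final remarks

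In the examples $f\equiv1$, so the three models of [2] coincide and all the theorems of that paper apply to them. Their mean square error even tends to zero uniformly in $x$.

For $1<\beta<3$ the divergence is caused by the order of the functions alone. In the usual order, the Carleson–Hunt theorem [5] bounds the $L_2$ norm of the maximal partial sum by a constant times the $\ell_2$ norm of the coefficients. Together with Doob's inequality, it gives

$$E\int\max_{2^{k-1}<n\le2^k}|\hat\Phi_n-E\hat\Phi_n|^2dx\le Ck^{-\beta}.$$

In that order, therefore, (1) implies (2) for every $\beta>1$.

For $\beta<1$ the denominator in (8) may be replaced, with the same proof, by any function which is at least one and tends to infinity. For $1\le\beta<3$ the gap of $(\log L)^5$ between the two theorems is not closed here. It comes from the factor $\log^2h$ in Lemma 1. Removing this factor is related to Kashin's question on the size of $\max_M|K_M(x,y)|$, see [6, Remark 1.4].
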